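# Overparameterization Beyond the Size of the Data from Computational Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A model is usually called overparameterized when it is larger than its training set. Can limited computation force this? Garg, Jha, Mahloujifar, Mahmoody and Wang [NeurIPS'2022] showed that efficient learners can need longer model descriptions than unbounded learners. A bound on description length, however, cannot substantially exceed the size of the data.

We prove a lower bound that exceeds the size of the data by any polynomial. The inputs are uniform, and the labels come without noise from a small ReLU network with two hidden layers. A polynomial-time learner reaches zero error from few examples by outputting a very wide network. Yet no polynomial-time learner, even with label queries, does substantially better than chance with a model whose size is a prescribed power of the size of that training set. This holds for every feedforward architecture, and for Gaussian inputs if the teacher has one more layer. We assume Ring-LWE and the circuit lower bound that is standard in derandomization.

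We also show, unconditionally, that two hidden layers are needed on uniform inputs. When the teacher has one hidden layer, bounded weights and a margin, every sufficiently accurate model can be efficiently shrunk to a fixed polynomial size.

## 1 Introduction

Neural networks often keep improving after they have become large enough to memorize their training data [ZBHRV17, BHMM19]. A common explanation is computational: a small accurate network may exist, but only large ones are easy to find [LSS14].

Garg et al. [GJMMW22] gave formal support to this explanation. From one-way functions, they built tasks on which efficient learners need polynomially more bits of parameters than unbounded learners. Their instances are built from samplers and error-correcting codes, and they asked whether the phenomenon occurs in real learning problems.

Their measure of size also has an inherent limit. A learner can always output its training set and a short pseudorandom seed, and then retrain whenever it is asked for a prediction. So a lower bound on description length cannot go beyond the data and the seed. Indeed, the efficient learner of [GJMMW22] uses more examples than parameters. The law of robustness of Bubeck and Sellke [BS21] stops at the same point, at about $nd$ parameters for $n$ examples in dimension $d$. This leaves the following question.

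> *Can an efficient learner be forced to use a network far larger than its whole training set, although a small network labels the data perfectly?*

**Does it happen in the teacher–student setting?** The usual theoretical model of deep learning draws inputs from a uniform or Gaussian distribution and labels them with a shallow "teacher" network. The designer of such a task cannot hide anything in the inputs.

> *Does the phenomenon occur on uniform inputs, and how many layers must the teacher have?*

### 1.1 Our results

We answer both questions. The formal definitions are in Section 3.

**Theorem 1 (Main results, informal).**

- **Part 1.** Assume Ring-LWE, and assume that $\mathsf E=\mathsf{DTIME}(2^{O(n)})$ requires circuits of exponential size. There is an absolute constant $c$ such that, for every $k$, some task with uniform inputs in $\{0,1\}^\lambda$ has the following properties.
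  - The label is the sign of a ReLU network with two hidden layers and at most $\lambda^c$ weights, each of magnitude at most $\lambda^c$. An unbounded learner finds such a network from $\lambda^5$ examples.
  - A polynomial-time learner reaches zero error from $\lambda^5$ examples, using one hidden layer of width $\lambda^{O(k)}$.
  - Every polynomial-time learner that outputs a model of size at most $\lambda^k$ has error at least $1/2-3/\lambda$, however many examples and label queries it uses.
- **Part 2.** Teachers with one hidden layer, under the same conditions on weights and margin, admit no such gap for large $k$. This part needs no assumption.

Part 1 extends to Gaussian inputs (Corollary 16). Under a stronger derandomization assumption, we determine the size that efficient learners need up to a constant factor (Corollary 17). Section 2 outlines the proofs, and Sections 4 and 5 give them in full.

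**Takeaway.** In Part 1, a network of width $\lambda^5$ can already interpolate the training set. Nevertheless, efficient learners stay near chance for an arbitrarily long polynomial stretch beyond that size, and further on they become perfect. Neither expressive power nor lack of data explains this. Tying weights and computing for longer is the only way out: an efficiently found accurate model needs many parameters or a long inference time, while the teacher needs neither.

**Related work.** Hardness results for proper learning, starting with [PV88], restrict the form of the output. The width lower bounds of [SLB26] restrict training to noisy gradient feedback. Cryptographic hardness results for shallow networks [DV21, CGKM22] exclude efficient learning at every size.

The closest ideas come from cryptography. Repeated squaring modulo an RSA number is fast with the factorization and is conjectured to be slow without it [RSW96]. That conjecture would give a gap of our type, but it essentially postulates the gap, and it supplies no shallow teacher. Trapdoored matrices [VZ25] give provable speedups, but their public description is as large as the slow circuit. To our knowledge, Part 1 is the first lower bound beyond the size of the data that holds for unrestricted models, on a task with a small solution, and from general-purpose assumptions. Section 2 credits the techniques we use.

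**Limitations, Implications, and Open Questions.** The input distribution and the teacher's architecture are standard, but its weights are cryptographically structured, and the successful learner is not gradient descent. We make no claim about any particular data set. Some assumption is needed, since if $\mathsf P=\mathsf{NP}$ a learner can find a smallest consistent circuit. We do not know whether one-way functions can replace Ring-LWE, or whether two hidden layers suffice for Gaussian inputs.

## 2 Technical overview

### 2.1 Two hidden layers: large models are necessary

If we could design the input distribution, a gap would be easy to obtain. Each input could carry an encryption of its label for the teacher, and a second copy of the label that is slow to decode for the learner. On uniform inputs, the teacher and the learner must instead compute the same function in two different ways.

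**A short key that evaluates slowly.** We construct a short public key $\mathsf{pk}$ that defines a function $g_{\mathsf{pk}}$ on $L=O(k\log\lambda)$ bits. The labels on a small part of the input space spell out $\mathsf{pk}$. Hence few examples suffice to tabulate $g_{\mathsf{pk}}$.

Keys come in two computationally indistinguishable kinds. For a *planted* key, $g_{\mathsf{pk}}$ has a small network with two hidden layers. For a *hard* key, it is the XOR of a small circuit with a fixed hard function $T$, so no small circuit approximates it. A learner that found small models for planted keys would tell the two kinds apart. This style of argument goes back to lossy trapdoor functions [PW08].

**Hiding a long table in a short key.** We hash the truth table of $T$ along a binary tree. The key contains two noisy matrices per level. Along the path to a leaf $x$, their contributions telescope to approximately
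$$\big(B_{L,x_L}\cdots B_{1,x_1}\sigma\big)[1]-\gamma\,T(x)\pmod Q .$$
Here the $B_{j,b}$ are public matrices with small entries, $\sigma$ is secret, and $\gamma\in\{0,\lfloor Q/2\rfloor\}$ is hidden. The first term is, before rounding, the pseudorandom function of [BLMR13]. The telescoping adapts laconic encryption [DKLLMR23] and the recursion behind succinct oblivious tensor evaluation [AMR25].

**Making the teacher shallow.** A product of general matrices has no evident shallow network, and public commuting matrices would break security. We therefore plant *secret* commuting ring elements inside the $B_{j,b}$, using the encodings of [GGH15] with a hybrid argument as in [CC17]. The function then becomes the ring-based pseudorandom function of [BPR12]. As in that work, Chinese remaindering and discrete logarithms turn its products into sums. Two hidden layers evaluate the result.

### 2.2 One hidden layer: models can be shrunk

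After rounding its weights, a network with one hidden layer has low rank across every cut between a prefix and a suffix of the coordinates. A learned model provides query access to the labels. We use the queries to find the important directions one coordinate at a time, and then we boost.

This is the Kushilevitz–Mansour search [KM93] with bases chosen as in the tensor-train decomposition [Ose11], followed by boosting as in [Jac97]. Related algorithms appear in [GKM12] and, for quantum states, in [BBK+25]. We include a proof because we know no reference for the exact statement.

## 3 Preliminaries

The parameter $\lambda$ ranges over sufficiently large powers of two, and logarithms are to base two. We write $[\pm K]=\{-K,\dots,K\}$, write $v[1]$ for the first entry of a vector, and set $\mathrm{sign}(0)=1$. An arrow from a finite set denotes uniform sampling. The symbol $\approx_c$ means that polynomial-size circuits have negligible distinguishing advantage.

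### 3.1 Definitions related to learning

Inputs $\xi$ are uniform in $\{0,1\}^\lambda$ and labels lie in $\{\pm1\}$. We put $\mathrm{Risk}(h,f)=\Pr_\xi[f(\xi)\ne h(\xi)]$.

In lower bounds, a *model* is a Boolean circuit, and its *size* is its number of gates. A feedforward network with $p$ weights of at most $p$ bits each converts efficiently to a circuit of size $p^{O(1)}$. So does any program of length $p$ that runs for $p$ steps. Since $k$ is arbitrary in Theorem 1, the choice among these measures does not matter.

**Definition 2 (Teachers).** A function $h=\mathrm{sign}(f)$ is an *$(s,\eta)$-teacher* if $f$ is a ReLU network with at most $s$ weights (including biases), each of magnitude at most $s$, and $\Pr_\xi[|f(\xi)|<1/s]\le\eta$.

### 3.2 Cryptographic primitives

Let $Q$ be the product of the $\log^3\lambda$ smallest primes congruent to $1$ modulo $2\lambda$. Each is at most $\lambda^{O(1)}$, by Linnik's theorem applied to the residues $1+2\lambda i$ modulo $2\lambda^2$. Thus $2^{\log^4\lambda}\le Q\le2^{O(\log^4\lambda)}$. Set
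$$K=2^{\log^2\lambda},\qquad \ell=\lambda\lceil\log Q\rceil,\qquad m=3\ell .$$

We identify $R_Q=\mathbb Z_Q[X]/(X^\lambda+1)$ with $\mathbb Z_Q^\lambda$ through coefficients. A vector in $R_Q^m$ is then an $m\times\lambda$ matrix. We write $\mathrm{ct}(a)$ for the constant coefficient of $a$. Let $\mathrm{bits}:\mathbb Z_Q^\lambda\to\{0,1\}^\ell$ be binary expansion, and let $G\in\mathbb Z_Q^{\lambda\times\ell}$ satisfy $G\cdot\mathrm{bits}(d)=d$.

**Assumption 3 (Ring-LWE [LPR10], normal form).** There is an efficiently samplable distribution $\chi$ on $\mathbb Z[X]/(X^\lambda+1)$, with coefficients of magnitude at most $\lambda^2$, such that
$$(a,\beta a+e)\approx_c(a,u),$$
where $a,u\leftarrow R_Q^{\lambda^2}$, $\beta\leftarrow\chi$ and $e\leftarrow\chi^{\lambda^2}$.

The next two lemmas are variants of results in [MP12] and [BLMR13]. Their proofs are in Appendix A.

**Lemma 4 (Trapdoors).** One can efficiently sample $\Sigma\in\mathbb Z_Q^{m\times\lambda}$, within negligible statistical distance of uniform, together with a trapdoor. Given the trapdoor and a row $u\in\mathbb Z_Q^\lambda$, one can efficiently sample a row $v\in[\pm2K]^m$ with $v\Sigma=u$. For every fixed $\Sigma$ and trapdoor, if $u$ is uniform, then $v$ is within negligible distance of uniform on $[\pm K]^m$.

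**Lemma 5 (Masking).** Under Assumption 3,
$$(A,B,BSA+N)\approx_c(A,B,U),$$
where $A\leftarrow\mathbb Z_Q^{\lambda\times2\ell}$, $B\leftarrow[\pm K]^{2m\times m}$, $S\leftarrow\mathbb Z_Q^{m\times\lambda}$, $N\leftarrow[\pm K^2]^{2m\times2\ell}$ and $U\leftarrow\mathbb Z_Q^{2m\times2\ell}$.

### 3.3 Hard functions

**Assumption 6.** For some $\delta_0>0$, some language in $\mathsf E$ requires circuits of size $2^{\delta_0L}$ at all sufficiently large input lengths $L$.

This is the hypothesis under which Impagliazzo and Wigderson proved $\mathsf P=\mathsf{BPP}$.

**Lemma 7 ([IW97]).** Under Assumption 6, there are $\delta>0$ and functions $T:\{0,1\}^L\to\{0,1\}$, computable in time $2^{O(L)}$, with the following property. For all large $L$, no circuit of size $2^{\delta L}$ agrees with $T$ on a $1/2+2^{-\delta L}$ fraction of inputs.

## 4 Efficient learning could need models far larger than the data

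We now prove Part 1 of Theorem 1. For $t\in\mathbb Z_Q$, let $\mathrm{Sgn}(t)$ be $1$ if $t\in[0,Q/2)$ and $-1$ otherwise. Let $\mathrm{tri}$ be the $1$-periodic piecewise linear function through $(0,0)$, $(1/4,1)$, $(3/4,-1)$ and $(1,0)$. Since $Q$ is odd, $\mathrm{Sgn}(t)=\mathrm{sign}(\mathrm{tri}(t/Q))$.

**Construction 8 (A small teacher with a slow key).** Given $k$, let $L=\lceil(k+4)/\delta\rceil\log\lambda$, with $\delta$ and $T$ as in Lemma 7.

- **Keys.** A key is a tuple
$$\mathsf{pk}=\big(A,\ \rho,\ o,\ (B_{j,b},C_{j,b})_{1\le j\le L,\ b\in\{0,1\}}\big),$$
with $A\in\mathbb Z_Q^{\lambda\times2\ell}$, $\rho\in\mathbb Z_Q$, $o\in\mathbb Z_Q^m$, $B_{j,b}\in[\pm2K]^{m\times m}$ and $C_{j,b}\in\mathbb Z_Q^{m\times2\ell}$. It has $\lambda^2\,\mathrm{polylog}(\lambda)$ bits, which we pad to $\lambda^3$.

- **Hashing the table.** For $x\in\{0,1\}^L$, let $d_x=(T(x),0,\dots,0)^\top\in\mathbb Z_Q^\lambda$. For shorter strings $w$, let
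$$z_w=\begin{pmatrix}\mathrm{bits}(d_{w0})\\ \mathrm{bits}(d_{w1})\end{pmatrix},\qquad d_w=Az_w .$$
With $G_0=[G\mid0]$ and $G_1=[0\mid G]$, we have $G_bz_w=d_{wb}$.

- **Slow evaluation.** Let $v_\emptyset=o$. For $|w|=j-1$, let $v_{wb}=B_{j,b}v_w+C_{j,b}z_w$. Define
$$g_{\mathsf{pk}}(x)=\mathrm{Sgn}(\rho+v_x[1]).$$
The whole truth table of $g_{\mathsf{pk}}$ is computable from $\mathsf{pk}$ in time $\lambda^{O(k)}$.

- **Planted keys.** These are sampled as follows.
  1. Sample $\Sigma_0,\dots,\Sigma_L\in R_Q^m$ independently by Lemma 4. Let $\sigma\in\mathbb Z_Q^m$ list the constant coefficients of $\Sigma_0$, and let $a=\Sigma_L[1]\in R_Q$.
  2. Sample $\beta_{j,b}\leftarrow\chi$ and $e_{j,b}\leftarrow\chi^m$. Using the trapdoor of $\Sigma_{j-1}$, sample the rows of $B_{j,b}$ so that
  $$B_{j,b}\Sigma_{j-1}=\beta_{j,b}\Sigma_j+e_{j,b}.\tag{1}$$
  3. Sample $A$, $\rho$ and $S_0,\dots,S_{L-1}\in\mathbb Z_Q^{m\times\lambda}$ uniformly, and put $S_L=0$. With $N_{j,b}\leftarrow[\pm K^2]^{m\times2\ell}$, set
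  $$C_{j,b}=B_{j,b}S_{j-1}A-S_jG_b+N_{j,b},\qquad o=\sigma-S_0d_\emptyset .\tag{2}$$

- **Labels.** Put $\Theta(x)=\rho+\mathrm{ct}\big(a\prod_{j=1}^L\beta_{j,x_j}\big)$. Parse the first bits of $\xi$ as $(x,y,i)$, of lengths $L$, $\log\lambda$ and $3\log\lambda$, and ignore the rest. Define
$$h(\xi)=\begin{cases}(-1)^{\mathsf{pk}_i}&\text{if }y=0,\\ \mathrm{Sgn}(\Theta(x))&\text{otherwise.}\end{cases}$$

Call a draw *good* if both of the following hold:

- (G1) $g_{\mathsf{pk}}(x)=\mathrm{Sgn}(\Theta(x))$ for every $x$;
- (G2) $|\mathrm{tri}(\Theta(x)/Q)|\ge\lambda^{-3}$ for all but a $1/\lambda$ fraction of $x$.

The hypothesis class $\mathcal H_\lambda$ consists of the functions $h$ given by good draws.

**Theorem 9 (The teacher is small).** A draw is good with probability $1-o(1)$. For an absolute constant $c$, every $h\in\mathcal H_\lambda$ is a $(\lambda^c,1/\lambda)$-teacher with two hidden layers.

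**Theorem 10 (Few examples suffice).** There is a polynomial-time learner that, for every $h\in\mathcal H_\lambda$, uses $\lambda^5$ examples and outputs a model of zero risk with probability at least $1-\lambda^3e^{-\lambda}$. The model is the sign of a ReLU network with one hidden layer of width $2^L+\lambda^3$. An unbounded learner has the same guarantee with a network of at most $\lambda^c$ weights.

**Theorem 11 (Small models cannot be found).** Under Assumptions 3 and 6, let a polynomial-time learner receive $\mathsf{pk}$, examples of $h$ and query access to $h$, and output a circuit $f$ of size at most $\lambda^k$. Then
$$\mathrm{Risk}(h,f)\ge\frac12-\frac3\lambda,$$
except with negligible probability over a random good draw and the learner's coins.

The proofs use one identity. Put $\Delta=K^{3L}$ and $B_x=B_{L,x_L}\cdots B_{1,x_1}$.

**Lemma 12.** Suppose a key satisfies (2) for some $\sigma$, some $S_0,\dots,S_L$, and some $N_{j,b}$ with entries in $[\pm K^2]$. Then for every $x$, each entry of $v_x+S_Ld_x-B_x\sigma$ has magnitude at most $\Delta/2$ modulo $Q$.

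*Proof.* At the root, $v_\emptyset+S_0d_\emptyset=\sigma$. For $|w|=j-1$, equation (2) gives
$$v_{wb}+S_jd_{wb}=B_{j,b}\,(v_w+S_{j-1}d_w)+N_{j,b}z_w .$$
Each level multiplies the largest error entry by at most $2mK\le K^2$ and adds at most $2\ell K^2\le K^3$. The final error is at most $LK^{2L+1}\le\Delta/2$. ∎

Call $t\in\mathbb Z_Q$ *safe* if its distance modulo $Q$ from both $0$ and $Q/2$ exceeds $\Delta+1$. We have $2^L\Delta=2^{O(\log^3\lambda)}$ and $Q\ge2^{\log^4\lambda}$. By a union bound, any $2^L$ individually uniform elements of $\mathbb Z_Q$ are all safe, except with negligible probability.

### 4.1 Proof of Theorem 9

**Most draws are good.** Fix $x$, and abbreviate $B_j=B_{j,x_j}$, and likewise $\beta_j$ and $e_j$. Integer matrices commute with multiplication by ring elements. So (1) gives, by induction,
$$B_j\cdots B_1\Sigma_0=\beta_1\cdots\beta_j\Sigma_j+\mathrm{err}_j,\qquad \mathrm{err}_j=B_j\,\mathrm{err}_{j-1}+\beta_1\cdots\beta_{j-1}e_j,$$
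where $\mathrm{err}_0=0$. The coefficients of $\beta_1\cdots\beta_{j-1}e_j$ have magnitude at most $\lambda^{3j}\le K^j$. Hence those of $\mathrm{err}_L$ have magnitude at most $LK^{2L}\le\Delta/2$.

Taking the constant coefficient of the first entry shows that $\rho+(B_x\sigma)[1]$ is within $\Delta/2$ of $\Theta(x)$. By Lemma 12 with $S_L=0$, the value $\rho+v_x[1]$ is within $\Delta$ of $\Theta(x)$.

Because of $\rho$, each $\Theta(x)$ is uniform. So all of them are safe except with negligible probability, and in that case (G1) holds. Uniformity also gives
$$\Pr\big[|\mathrm{tri}(\Theta(x)/Q)|<\lambda^{-3}\big]\le\lambda^{-3}+2/Q .$$
By Markov's inequality, (G2) fails with probability at most $2\lambda^{-2}$.

**The first hidden layer.** For each prime $p\mid Q$, the polynomial $X^\lambda+1$ has $\lambda$ distinct roots $\omega$ in $\mathbb F_p$. Their $t$-th powers sum to zero for $0<t<\lambda$. Hence $\mathrm{ct}(b)\equiv\lambda^{-1}\sum_\omega b(\omega)\pmod p$ for every $b\in R_Q$. By the Chinese remainder theorem, $\Theta(x)/Q$ is congruent modulo $1$ to
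$$u(x)=\frac\rho Q+\sum_{p,\omega}\phi_{p,\omega}(x),$$
where
$$\phi_{p,\omega}(x)=\frac1p\Big((\lambda Q/p)^{-1}\,a(\omega)\prod_j\beta_{j,x_j}(\omega)\bmod p\Big)\in[0,1).$$

Fix $p$, $\omega$ and a generator of $\mathbb F_p^*$. Let $\kappa_{j,b}\in\{0,\dots,p-2\}$ be the discrete logarithm of $\beta_{j,b}(\omega)$. If $\beta_{j,b}(\omega)=0$, put $\kappa_{j,b}=Lp$ instead. Then $\kappa(x)=\sum_j\kappa_{j,x_j}$ is an affine function of $x$ with integer values in $[0,L^2p]$.

This value determines $\phi_{p,\omega}(x)$. If $\kappa(x)\ge Lp$, the product $\prod_j\beta_{j,x_j}(\omega)$ vanishes. Otherwise it is the $\kappa(x)$-th power of the generator.

By linear interpolation, $\phi_{p,\omega}$ is a constant plus a combination of the units $\mathrm{ReLU}(\kappa(x)-t)$, $0\le t<L^2p$, with coefficients of magnitude at most $2$. Thus $u$ is an affine function of $\lambda^{O(1)}$ first-layer units.

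**The second hidden layer.** We have $0\le u\le1+\lambda\log^3\lambda$. On this range, $\mathrm{tri}(u)$ is a combination of $O(\lambda\log^3\lambda)$ ReLUs of shifts of $u$, with coefficients of magnitude at most $8$. Define
$$f(\xi)=\mathrm{tri}(u(x))+2\sum_{i'}(-1)^{\mathsf{pk}_{i'}}\,\mathbb I[y=0,\ i=i'].\tag{3}$$
The indicator of a bit pattern is one ReLU unit, applied to one minus the Hamming distance from the pattern. It passes unchanged through a second ReLU. So $f$ has two hidden layers.

Since $|\mathrm{tri}|\le1$, we have $\mathrm{sign}(f)=h$, and $|f|\ge1$ when $y=0$. For $y\ne0$, the margin condition follows from (G2), taking $c\ge3$. Finally, $L\le\log^2\lambda$ for large $\lambda$. So the number and magnitude of the weights are at most $\lambda^c$, with $c$ independent of $k$. ∎

### 4.2 Proof of Theorem 10

A random example reveals any given bit of $\mathsf{pk}$ with probability $\lambda^{-4}$. Hence $\lambda^5$ examples reveal the whole key, except with probability at most $\lambda^3e^{-\lambda}$.

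The efficient learner then tabulates $g_{\mathsf{pk}}$. It outputs (3) with the first term replaced by $\sum_{x'}g_{\mathsf{pk}}(x')\,\mathbb I[x=x']$. By (G1), the sign of this network is $h$. The unbounded learner searches for a good draw with the same key and outputs its network (3). By (G1), that draw defines the same $h$. ∎

### 4.3 Proof of Theorem 11

For $S\in\mathbb Z_Q^{m\times\lambda}$, define a distribution $\mathsf{Key}(S)$ as follows. Sample $\sigma\leftarrow\mathbb Z_Q^m$ and $B_{j,b}\leftarrow[\pm K]^{m\times m}$ independently, and then run step 3 of the planted sampler with $S_L=S$. Let $S^*$ have $\lfloor Q/2\rfloor$ in its top left entry and zeros elsewhere. We use three claims.

**Claim 13.** A planted key is computationally indistinguishable from $\mathsf{Key}(0)$.

**Claim 14.** $\mathsf{Key}(0)\approx_c\mathsf{Key}(S^*)$.

**Claim 15.** Except with negligible probability over $\mathsf{pk}\leftarrow\mathsf{Key}(S^*)$, every circuit $f$ of size at most $\lambda^k$ satisfies
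$$\alpha(f):=\Pr_\xi[f(\xi)=g_{\mathsf{pk}}(x)]<\frac12+\frac1\lambda .$$

We first deduce the theorem. Consider the following test on a key $\mathsf{pk}$.

1. Run the learner for its allotted time. Supply the label $(-1)^{\mathsf{pk}_i}$ when $y=0$, and $g_{\mathsf{pk}}(x)$ otherwise.
2. Reject unless the learner returns a circuit $f$ of size at most $\lambda^k$.
3. Estimate $\alpha(f)$ within $1/(4\lambda)$, with negligible failure probability. Accept if the estimate is at least $1/2+3/(2\lambda)$.

The test runs in polynomial time. By Claim 15, it accepts $\mathsf{Key}(S^*)$ with negligible probability. By Claims 13 and 14, the same holds for planted keys. It still holds after conditioning on a good draw, an event of probability $1-o(1)$.

For a good draw, the supplied labels are exactly those of $h$. So the learner's output has $\alpha(f)<1/2+2/\lambda$, except with negligible probability. Since $h(\xi)=g_{\mathsf{pk}}(x)$ unless $y=0$, and $\Pr[y=0]=1/\lambda$, the theorem follows. We now prove the claims.

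*Proof of Claim 13.* Step 3 is an efficient randomized function of $(\sigma,(B_{j,b}))$, so it suffices to consider this tuple. In hybrid $j$, the matrices at levels $1,\dots,j$ are sampled as in (1). Those at levels $j+1,\dots,L$ are independent and uniform over $[\pm K]^{m\times m}$. Hybrid $L$ is the planted distribution.

We pass from hybrid $j$ to hybrid $j-1$ in three steps.

1. The trapdoor of $\Sigma_j$ is unused in hybrid $j$. By Lemma 4, we may replace $\Sigma_j$ by a uniform vector.
2. Each $\beta_{j,b}$ and $e_{j,b}$ occurs only in the right-hand side of its own equation (1). By Assumption 3, applied once for each $b$, we may replace both right-hand sides by independent uniform vectors.
3. By Lemma 4, the matrices $B_{j,0},B_{j,1}$ are now statistically close to uniform over $[\pm K]^{m\times m}$, independently of the rest of the tuple.

In hybrid $0$, the vector $\Sigma_0$ is nearly uniform and independent of all the matrices. The same is then true of $\sigma$. ∎

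*Proof of Claim 14.* Fix $S$. Since $\sigma$ is uniform, the vector $o$ in $\mathsf{Key}(S)$ is uniform and independent of $A$, $\rho$ and all the $B_{j,b}$, $S_j$ and $N_{j,b}$. We may therefore sample $o$ directly.

Now $S_0$ occurs only in $C_{1,0}$ and $C_{1,1}$. Apply Lemma 5 with $B$ equal to $B_{1,0}$ stacked on $B_{1,1}$. It lets us replace $C_{1,0}$ and $C_{1,1}$ by independent uniform matrices. After that, $S_1$ occurs only in $C_{2,0}$ and $C_{2,1}$, and we repeat. After $L$ steps, every $C_{j,b}$ is uniform, and the distribution no longer depends on $S$. ∎

*Proof of Claim 15.* Put $g'(x)=\mathrm{Sgn}(\rho+(B_x\sigma)[1])$. With $\sigma$ hardwired, $g'$ takes $L$ matrix–vector products modulo $Q$, so it has a circuit of size $\lambda^3$. By Lemma 12, $\rho+v_x[1]$ is within $\Delta/2$ of
$$\rho+(B_x\sigma)[1]-\lfloor Q/2\rfloor\,T(x).$$
Each value $\rho+(B_x\sigma)[1]$ is uniform, so all are safe except with negligible probability. In that case,
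$$g_{\mathsf{pk}}(x)=(-1)^{T(x)}g'(x)\quad\text{for every }x.\tag{4}$$

Suppose $\alpha(f)\ge1/2+1/\lambda$. By averaging, we can fix the bits of $\xi$ outside $x$ without lowering the agreement. Then $f\cdot g'$ gives a circuit of size $\lambda^k+\lambda^3+O(1)\le2^{\delta L}$ that agrees with $T$ on a $1/2+1/\lambda$ fraction of inputs. This contradicts Lemma 7. ∎

### 4.4 Gaussian inputs and the exact threshold

**Corollary 16.** Part 1 of Theorem 1 holds for inputs from $\mathcal N(0,I_\lambda)$, up to negligible changes in risks and probabilities. The teacher and the learned network each have one more hidden layer, whose weights have magnitude at most $K$.

*Proof.* Apply $t\mapsto\mathrm{ReLU}(Kt+1)-\mathrm{ReLU}(Kt)$ to each coordinate. This equals $\mathbb I[t\ge0]$ unless $-1/K<t<0$. So, except with negligible probability, polynomially many Gaussian examples are all labeled by $h$ applied to their sign bits. The sign bits are uniform, so Theorem 10 carries over.

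For the lower bound, the test of Section 4.3 draws Gaussian points and labels them through their sign bits. A model reads its input at finite precision. In Claim 15, also fix the magnitudes of all coordinates by averaging. Every bit the model reads then depends on at most one bit of $x$. This gives a circuit on $x$ with $O(\lambda)$ additional gates, and the same contradiction follows. For Gaussian inputs, label queries are allowed at points with no coordinate in $(-1/K,0)$. ∎

**Corollary 17.** Suppose that Assumption 3 holds and that Assumption 6 holds against nondeterministic circuits. Fix an integer $k\ge4$ and $\varepsilon\in(0,1/2)$, and let $M=\lambda^k$. There is a task satisfying Theorems 9 and 10 on which:

- an efficient learner reaches zero risk with $O(M/\log M)$ gates;
- every efficient learner with at most $c_1\varepsilon^2M/\log M$ gates has risk at least $1/2-\varepsilon$ with probability $1-o(1)$.

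Here $c_1>0$ is an absolute constant.

*Proof.* The stronger assumption gives, for every constant $b$, a $\mathrm{poly}(M)$-time generator from $O(\log M)$ bits to $M$ bits that fools nondeterministic circuits of size $M^b$ with error $1/M$ [SU05]. In Construction 8, take $L=k\log\lambda$, let $T$ be the generator's output on a random seed, and append the seed to $\mathsf{pk}$. Theorems 9 and 10 and Claims 13 and 14 do not use the hardness of $T$, so they still hold. For the upper bound, apply Lupanov's circuit construction [Lup58] to the table of $g_{\mathsf{pk}}$.

Call a table *easy* if a circuit of size $2c_1\varepsilon^2M/\log M$ agrees with it on a $1/2+\varepsilon/2$ fraction of inputs. By counting and Hoeffding's inequality, the fraction of easy tables is at most $2^{O(c_1\varepsilon^2M)}e^{-\varepsilon^2M/2}$. This is $o(1)$ for small $c_1$. Nondeterministic circuits of size $M^{O(1)}$ recognize easy tables, so $T$ is easy with probability $o(1)$.

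By (4), with probability $1-o(1)$ over a hard key, every model of the stated size has $\alpha(f)<1/2+\varepsilon/2$. The test of Section 4.3 with threshold $1/2+3\varepsilon/4$ completes the proof. ∎

## 5 Teachers with one hidden layer do not force large models

We now prove Part 2 of Theorem 1. Inner products and norms of functions refer to the uniform distribution.

**Theorem 18.** There are an absolute constant $c'$ and an algorithm with the following guarantee. Let $s\ge\lambda$ and $0<\eta<1$. Let $h$ be an $(s,\eta)$-teacher with one hidden layer, and let $g$ satisfy $\mathrm{Risk}(h,g)\le\eta/(2s^4)$. Given $s$, $\eta$ and oracle access to $g$, the algorithm runs in time $(s/\eta)^{c'}$. With probability at least $1-\eta$, it outputs a circuit of size at most $(s/\eta)^{c'}$ and risk at most $5\eta$.

Take $s=\lambda^c$ and $\eta=1/\lambda$, as in Theorem 9. Any efficient learner with zero error, followed by this algorithm, gives models of size $\lambda^{c'(c+1)}$ and error at most $5/\lambda$. The exponent does not depend on the learner, and this is Part 2.

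### 5.1 Proof of Theorem 18

A function on $\{0,1\}^\lambda$ has *cut rank* at most $D$ if, for every $j$, it has rank at most $D$ as a matrix indexed by its first $j$ and last $\lambda-j$ bits.

**Claim 19.** Let $r:\{0,1\}^\lambda\to[-1,1]$ be given by an oracle. Suppose $\langle r,\bar f\rangle\ge\tau>0$ for some $\bar f$ with $\|\bar f\|_2\le1$ and cut rank at most $D$. In time $\mathrm{poly}(\lambda,D,1/\tau,1/\nu)$ one can find, with probability $1-\nu$, a circuit computing a function $\varphi$ with $\|\varphi\|_2=1$ and $\langle r,\varphi\rangle\ge\tau/2$.

We first deduce the theorem. Write $h=\mathrm{sign}(f)$ as in Definition 2, so that $|f|\le s^3$. Round the input weights toward zero to multiples of $\zeta=\eta/(2s^3)$. The resulting network $\tilde f$ satisfies $|\tilde f|\le s^3$ and $|f-\tilde f|\le\eta/(2s)$.

Each unit of $\tilde f$ depends on a prefix of the input only through a partial sum, which takes at most $2s^2/\zeta+1$ values. So $\bar f=\tilde f/s^3$ has cut rank at most $D=1+s(2s^2/\zeta+1)$. Put $\tau=\eta/(2s^4)$.

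Define
$$\psi(t)=\begin{cases}1/2-t&t\le0,\\ (1-t)^2/2&0\le t\le1,\\ 0&t\ge1.\end{cases}$$
The algorithm maintains a function $F$, initially zero. In each round it estimates $\Pr[\mathrm{sign}(F)\ne g]$ within $\eta/2$. If the estimate is at most $7\eta/2$, it outputs $\mathrm{sign}(F)$, whose risk is then at most $5\eta$.

Otherwise, let $w=-\psi'(gF)\in[0,1]$ and $r=wg$. We have $w=1$ wherever $\mathrm{sign}(F)\ne g$, so $\mathbf E[w]\ge3\eta$. Therefore
$$\langle r,f\rangle\ \ge\ \mathbf E\big[w|f|\big]-2s^3\,\mathrm{Risk}(h,g)\ \ge\ \frac{3\eta-\eta}{s}-\frac\eta s\ =\ \frac\eta s .$$
It follows that $\langle r,\bar f\rangle\ge\tau$. The algorithm obtains $\varphi$ from Claim 19 and replaces $F$ by $F+(\tau/2)\varphi$.

Since $\psi'$ is $1$-Lipschitz, this lowers $\mathbf E[\psi(gF)]$ by at least $(\tau/2)\langle r,\varphi\rangle-\tau^2/8\ge\tau^2/8$. This potential starts at $1/2$ and is nonnegative, so there are at most $4/\tau^2$ updates. Giving each randomized step failure probability $\eta\tau^2/10$ proves the theorem.

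*Proof of Claim 19.* Let $\theta=\tau^2/(12\lambda^2D)$. We build spaces $V_j$ of functions of the first $j$ bits, each with an explicit orthonormal basis. The space $V_0$ consists of the constants.

Given $V_{j-1}$, multiply its basis by $1$ and by $(-1)^{\xi_j}$. This gives an orthonormal basis $(\varphi_a)$ of a space $W_j$. Define
$$\Gamma_{ab}=\mathbf E_{u,u',y}\big[\varphi_a(u)\,\varphi_b(u')\,r(u,y)\,r(u',y)\big],$$
where $u,u'\in\{0,1\}^j$ and $y\in\{0,1\}^{\lambda-j}$ are independent and uniform. The matrix $\Gamma$ is positive semidefinite, and its trace is at most $\|r\|_2^2\le1$ by Bessel's inequality. The expression inside the expectation has second moment at most $1$, so sampling estimates each entry efficiently.

Approximately diagonalize the estimate. This gives an orthogonal matrix $O$ and a diagonal matrix $\Lambda$ with $\|O^\top\Gamma O-\Lambda\|_{\mathrm{op}}\le\theta$. (Jacobi's method with rational rotations makes $O$ exactly orthogonal, with entries of polynomial length.) Let $V_j\subseteq W_j$ be spanned by the columns of $O$ whose entry in $\Lambda$ exceeds $2\theta$.

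As a quadratic form, $\Gamma$ is at least $\theta$ on $V_j$, so $\dim V_j\le1/\theta$. It is at most $3\theta$ on the orthogonal complement of $V_j$ in $W_j$.

Let $P_j$ be the orthogonal projection onto $V_j\otimes L^2(\{0,1\}^{\lambda-j})$. Then $P_0$ is the identity, and $P_{j-1}$ projects onto $W_j\otimes L^2(\{0,1\}^{\lambda-j})$. View functions as operators across the $j$-th cut. The function $(P_{j-1}-P_j)r$ has operator norm at most $\sqrt{3\theta}$, and $\bar f$ has nuclear norm at most $\sqrt D$. Hence
$$\big|\langle\bar f,(P_{j-1}-P_j)r\rangle\big|\le\sqrt{3D\theta}=\frac{\tau}{2\lambda}.$$
Summing over $j$ gives $\|P_\lambda r\|_2\ge\langle\bar f,P_\lambda r\rangle\ge\tau/2$.

At $j=\lambda$, the matrix $\Gamma$ has rank at most one. So $V_\lambda$ is spanned by a single unit function $\varphi$, and $|\langle r,\varphi\rangle|\ge\tau/2$. Sampling determines the correct sign. Finally, $\varphi$ is evaluated by $\lambda$ matrix–vector products of dimension at most $2/\theta$. ∎

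## A Missing Proofs

### A.1 Proof of Lemma 4

Sample $\bar\Sigma\leftarrow\mathbb Z_Q^{2\ell\times\lambda}$ and a trapdoor $H\leftarrow\{0,1\}^{\ell\times2\ell}$. Put
$$\Sigma=\begin{pmatrix}\bar\Sigma\\ G^\top-H\bar\Sigma\end{pmatrix},\qquad\text{so that}\qquad[H\mid I]\,\Sigma=G^\top .$$
The maps $t\mapsto t\bar\Sigma$ on binary rows form a universal hash family, because two distinct rows differ by $\pm1$ in some coordinate. Since $Q^\lambda\le2^\ell$, the leftover hash lemma shows that $\Sigma$ is within $\ell2^{-\ell/2}$ of uniform.

Given $u$, sample a row $t\leftarrow[\pm K]^m$, and let $z$ be the row $\mathrm{bits}(u-t\Sigma)$. Output $v=t+z[H\mid I]$. Then $v\Sigma=u$, and the entries of $v$ have magnitude at most $K+\ell\le2K$.

If $u$ is uniform, then $z$ is independent of $t$. So $v$ is a uniform point of $[\pm K]^m$, shifted by an independent vector with entries of magnitude at most $\ell$. Its distance from uniform is at most $m\ell/K$, which is negligible. ∎

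### A.2 Proof of Lemma 5

**Uniform matrices.** The value $\mathrm{ct}(\beta a)$ is the inner product of the coefficients of $a$ with a signed permutation of the coefficients of $\beta$. Keep only the constant coefficients of $\beta a+e$ in Assumption 3, and shift the secret by a uniform vector. This gives
$$(A',A's+e)\approx_c(A',u).\tag{5}$$
Here $A'$ is uniform with $\lambda$ columns and at most $\lambda^2$ rows, $s$ and $u$ are uniform, and $e$ has independent entries distributed as $\mathrm{ct}(\chi)$.

**Matrices with small entries.** Take a challenge $(A',b)$ for (5) with $2m$ rows. Use Lemma 4 to sample $\Sigma$ and $B$ with $B\Sigma=A'$, and output $(B,b+Bs')$ for a uniform $s'$. The matrix $B$ is statistically close to uniform over $[\pm K]^{2m\times m}$.

If $b=A's+e$, the second component is $B(\Sigma s+s')+e$, whose secret is uniform and independent of $(B,e)$. If $b$ is uniform, so is the second component. Thus (5) also holds with $B$ in place of $A'$. By a hybrid argument, both versions hold for polynomially many independent secrets.

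**Combining the two.** Let $N_1\in\mathbb Z^{m\times2\ell}$ and $N_2\in\mathbb Z^{2m\times2\ell}$ have independent entries distributed as $\mathrm{ct}(\chi)$. The entries of $BN_1+N_2$ have magnitude at most $K\cdot\mathrm{poly}(\lambda)$. Adding this matrix to $N$ therefore changes the distribution by at most $\mathrm{poly}(\lambda)/K$. Jointly with $(A,B)$, we obtain
$$BSA+N\ \approx_c\ B(SA+N_1)+N_2+N\ \approx_c\ BU_1+N_2+N\ \approx_c\ U,$$
where $U_1$ is uniform. The second step applies (5) to the rows of $S$. The third applies its version for $B$ to the columns of $U_1$. ∎
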